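# Cover Traffic When Standby Diners Inform

Claude

*Autonomous unpublished manuscript*

## Abstract

An exactly reconciled inventory can hide a private withdrawal among extra servings made to a standby roster. Each standby diner, however, knows whether they were served. We study the roster $H$ and surplus stock $s$ needed for $(\epsilon,\delta)$-differential privacy when $t$ diners tell the observer. Write $\ell=\ln(1/\delta)$. For $\epsilon\le1$ and $\delta$ below a fixed power of $\epsilon/2$, we give necessary and sufficient conditions that differ only in absolute constants. In that range, with $K$ employees and unlimited stock, the least value of $H-t$ has order

$$\min\{K,\ \ell/\epsilon\}+\min\{t/\epsilon,\ \sqrt{t\ell}/\epsilon,\ \ell/\epsilon^2\}.$$

We find the leading constant in two regimes with $\epsilon\to0$. When only $\delta$ varies, we find the exact exponent with which the roster grows. For twelve employees at $\epsilon=\ln2$ and $\delta=10^{-6}$, one informant raises the minimum roster at minimum stock from 12 to 1,000,000. One more doughnut lowers it to 14.

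**CCS Concepts:** • Security and privacy → Privacy-preserving protocols.

**Keywords:** differential privacy, cover traffic, collusion, one-sided noise

## 1 Introduction

Cover traffic has recipients, and each recipient sees part of the noise. In Valech's catering model [11], a steward conceals who took a second doughnut by serving further doughnuts to standby diners. Valech finds the minimum roster and shows that stock and staff cannot replace one another. The serving record is kept from the observer. At minimum stock, disclosing whether anyone on the roster was served destroys privacy.

The diners necessarily know their own entries in that record. We ask what the office needs if $t$ of them disclose those entries and the steward does not know which.

Two familiar mechanisms mark the extremes. Truncated geometric noise uses about $2\ln(1/\delta)/\epsilon$ diners. It correlates their servings, so a sample of diners carries information about the rest. Independent fair coins remove the correlation and use order $\ln(1/\delta)/\epsilon^2$ diners besides the informants.

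For $\epsilon\le1$ and small $\delta$, we find the optimal interpolation. With enough stock, it has a range in which the roster grows as the square root of the number of informants. Informants also make stock and staff substitutes. Section 3 describes the feasible region up to constants, Section 4 gives leading constants for small $\epsilon$, and Section 5 treats a fixed surplus. The lower bounds apply to every mechanism, including those that choose diners using the full input.

## 2 Setting

### 2.1 Service and informants

Each of $K\ge1$ employees privately decides whether to take a second doughnut, and $q$ of them do. The reserve holds $K+s$ doughnuts. We call the integer $s\ge0$ the *surplus* and allow $s=\infty$. The steward sees the choices, refills the service tray, and gives one doughnut to each member of a random subset $S$ of the $H$ standby diners. The closing counts reveal

$$W=q+|S|,\qquad W\le K+s.$$

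An unknown set $T$ of $t$ diners are *informants*, where $1\le t<H$. They accept service as usual and report whether they received it. The observer sees $(W,S\cap T)$.

### 2.2 Privacy objective

Inputs are adjacent when they differ in one employee's choice. Fix $\epsilon>0$ and $0\le\delta<1$, and put $r=e^\epsilon$ and $\ell=\ln(1/\delta)$. The pair $(H,s)$ is *feasible* if one mechanism makes the view $(\epsilon,\delta)$-differentially private for every $T$. Feasibility is monotone in both resources, since extra diners and doughnuts can go unused. Let $H^\star$ be the least feasible roster at the given surplus.

If $S$ is a uniform set of size $u$, the number of served informants has law

$$h_u(a)=\binom ua\binom{H-u}{t-a}\Big/\binom Ht .$$

Set $h_u=0$ outside $0\le u\le H$.

**Lemma 1 (Symmetric service).** *The pair $(H,s)$ is feasible if and only if there are laws $P_q$ on $\{q,\dots,\min(q+H,K+s)\}$ with the following property. For each $q<K$, writing $u=w-q$,*

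$$\sum_{w,a}\big[P_q(w)h_u(a)-rP_{q+1}(w)h_{u-1}(a)\big]_+\le\delta, \tag{1}$$

*and the same holds with $P_q(w)h_u(a)$ and $P_{q+1}(w)h_{u-1}(a)$ exchanged.*

*Proof.* Relabeling employees and diners preserves privacy, as does mixing mechanisms with fixed weights. After a uniform relabeling, the law of $W$ depends only on $q$, and $S$ is uniform given its size. The pair $(W,|S\cap T|)$ is then sufficient for the view, and the two inequalities express its privacy. ∎

The same conditions govern an auditor who publishes the records of $t$ uniformly sampled diners. That audit also reveals a count with law $h_{|S|}$.

Throughout, $N=H+1$, $m=N-t$ and $v=N-u$. For $1\le u\le H$ define

$$D_\eta(u)=\sum_a\big[h_u(a)-e^\eta h_{u-1}(a)\big]_+ .$$

Exchanging served and unserved diners gives $h_u(a)=h_{H-u}(t-a)$. The corresponding sum in the reverse direction is therefore $D_\eta(v)$. The likelihood ratio is

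$$\frac{h_u(a)}{h_{u-1}(a)}=\frac{u}{u-a}\cdot\frac{v-t+a}{v}. \tag{2}$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Minimum Roster and Reserve

### 3.1 A bound from one published total

Randomizing $W$ can offset some of the informants' evidence. It cannot do so in both directions at once.

**Lemma 2.** *Let $\epsilon\le1$ and $\delta\le\epsilon/4$. If $(H,s)$ is feasible, then some $u$ with $1\le u\le\min(s+1,H)$ satisfies*

$$\min\{D_\epsilon(u),D_\epsilon(v)\}\le2\delta,\qquad \max\{D_{3\epsilon}(u),D_{3\epsilon}(v)\}\le15\delta .$$

*Proof.* Take $q=K-1$. Let $f(w)$ be the combined contribution of $w$ to the two sums in Lemma 1. Let $\mu(w)$ and $\nu(w)$ be the larger and smaller of $P_{K-1}(w)$ and $P_K(w)$. Since $\sum f\le2\delta$ and $\sum\mu\ge1$, some $w$ has $\mu>0$ and $f\le2\delta\mu$.

At this total, $\mu-r\nu\le f$. Hence $\nu\ge(1-2\delta)\mu/r\ge\mu/r^2$. Both masses are positive, so $u=w-K+1$ lies in the stated range. The direction that starts from $\mu$ contributes at least $\mu D_\epsilon$. The other contributes at least $\nu D_{3\epsilon}$. These divergences are evaluated at $u$ and $v$ in some order. They are at most $2\delta$ and $2r^2\delta\le15\delta$, respectively. ∎

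### 3.2 What the informants learn

Put

$$\theta=\frac{\epsilon N}{t},\qquad V=\frac{tmuv}{N^3},\qquad \Phi(u)=(1+\theta V)\ln(1+\theta).$$

Note that $\theta\ge\epsilon$ and $\Phi(u)=\Phi(v)$.

**Lemma 3.** *Let $1\le u\le H$ and $\eta>0$. In (b)–(d), assume also that $\epsilon\le1$ and $\epsilon/2\le\eta\le3\epsilon$.*

*(a) $D_\eta(u)\le t/H$, and $D_\eta(u)=0$ if $u(1-e^{-\eta})\ge t$.*

*(b) $D_\eta(u)\le Ce^{-c\Phi(u)}$.*

*(c) If $u\le v$ and $\epsilon mu/N\le t/8$, then $D_\eta(u)\ge(\epsilon/2)^Ce^{-C\Phi(u)}$.*

*(d) If $\theta\to0$ and $\theta^2V/\ln(1/\epsilon)\to\infty$, then $\ln(1/D_\eta(u))\sim(\eta/\epsilon)^2\,\theta^2V/2$.*

*Proof.* Deleting a uniform member of a uniform $u$-set removes an informant with probability $t/H$. This coupling and (2) prove (a).

*A common reference law.* Let $g(a)=\binom ua\binom v{t-a}/\binom Nt$. This is the law of a two-by-two table with cells

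$$a,\quad t-a,\quad u-a,\quad v-t+a .$$

Their means are $tu/N$, $tv/N$, $\bar y=mu/N$ and $\bar z=mv/N$. The reciprocals of the means sum to $1/V$, so each mean is at least $V$. Under $g$, the deviation $X=a-tu/N$ has variance $\sigma^2=VN/H$. Direct cancellation gives

$$h_u=g\,(1+X/\bar z),\qquad h_{u-1}=g\,(1-X/\bar y). \tag{3}$$

Consequently

$$D_\eta(u)=\frac{e^\eta-1}{d_\eta}\,\mathbb E_g[X-d_\eta]_+,\qquad d_\eta=\frac{e^\eta-1}{1/\bar z+e^\eta/\bar y}.$$

Since $1/\bar y+1/\bar z=\epsilon/(\theta V)$, for every $\eta>0$ we have

$$\frac{1-e^{-\eta}}{\epsilon}\le\frac{d_\eta}{\theta V}\le\frac{e^\eta-1}{\epsilon},\qquad d_\eta<(1-e^{-\eta})\,\bar y. \tag{4}$$

*Upper bound.* A hypergeometric variable is distributed as a sum of independent Bernoulli variables [13]. Bennett's bound [3] therefore gives $\mathbb E e^{\lambda X}\le\exp(\sigma^2(e^\lambda-1-\lambda))$ for $\lambda>0$. Write $d=d_\eta$ and $\varphi(y)=(1+y)\ln(1+y)-y$. Take $\lambda=\ln(1+d/\sigma^2)$ and use $[y]_+\le e^{\lambda y}/\lambda$. Then

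$$D_\eta(u)\le\frac{e^\eta-1}{\lambda d}\exp\big(-\sigma^2\varphi(d/\sigma^2)\big). \tag{5}$$

For $y\ge0$ we have $\varphi(y)\ge\frac y2\ln(1+y)$. Thus $D_\eta(u)\le Ce^{-\lambda d/2}$, which is trivial when $\lambda d<1$. By (4), $\lambda d\ge c\,\theta V\ln(1+\theta)$. Part (a) also gives $D_\eta(u)\le\min(1,2/\theta)\le3/(1+\theta)$. The geometric mean of the two bounds proves (b).

*Lower bound.* Let $a$ be the least integer with $x:=a-tu/N\ge d_{\eta+\epsilon^2}$. By (4), $a\le u$. Suppose that

$$d_{\eta+\epsilon^2}\le tv/N. \tag{6}$$

Then $a\le t$, so all four cells are nonnegative. By (3), $h_u(a)\ge g(a)$ and $h_u(a)\ge e^{\eta+\epsilon^2}h_{u-1}(a)$. Hence $D_\eta(u)\ge c\epsilon^2g(a)$.

The function $\pi(i)=i^ie^{-i}/i!$ is decreasing and has order $(1+i)^{-1/2}$. If the cells are $n_i$ and their means are $\bar n_i$, then

$$g(a)=e^{-J}\,\frac{\pi(N)\prod_i\pi(n_i)}{\pi(t)\pi(m)\pi(u)\pi(v)},\qquad J=\sum_i\bar n_i\,\varphi\Big(\frac{n_i-\bar n_i}{\bar n_i}\Big).$$

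When $u\le v$, we have $\pi(N)\ge c\pi(v)$, $\pi(t-a)\ge\pi(t)$, $\pi(v-t+a)\ge\pi(m)$ and $\pi(\max(a,u-a))\ge\pi(u)$. The remaining cell satisfies $\min(a,u-a)\le4V+x$. When $u>v$, exchange the two columns of the table. In both cases,

$$D_\eta(u)\ge c\epsilon^2(1+V+x)^{-1/2}e^{-J}. \tag{7}$$

Under the hypotheses of (c), $d_{\eta+\epsilon^2}\le4\epsilon\bar y\le t/2$, so (6) holds. Each cell differs from its mean by $\pm x$. We have $\varphi(y)\le y\ln(1+y)$ for $y\ge0$, and $\varphi(-y)\le y^2\le\frac32y\ln(1+y)$ for $0\le y\le1$. Therefore $J\le5x\ln(1+x/V)$.

If $\theta V\ge1$, then $x\le C\theta V$ by (4). Otherwise $x\le C$ and $x/V\le\bar y/V\le2\theta/\epsilon$. Either way, $J\le C\Phi(u)+C\ln(2/\epsilon)$. Since $\theta\ge\epsilon$, also $1+V+x\le C\Phi(u)/\epsilon^2$. Substitution in (7) proves (c).

Under the hypotheses of (d), $\epsilon\to0$, $\theta V\to\infty$ and $\sigma^2\sim V$. By (4), both $d_\eta$ and $x$ are asymptotic to $(\eta/\epsilon)\theta V=o(V)$. So (6) holds, and the exponents in (5) and (7) are asymptotic to $(\eta/\epsilon)^2\theta^2V/2$. The prefactor in (5) is eventually below one. The logarithm of the prefactor in (7) is $o(\theta^2V)$, because $V\le\theta^2V/\epsilon^2$. ∎

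### 3.3 A matching mechanism

Choose an integer offset $0\le b\le s$ and a budget $0<\eta<\epsilon$. Put $M=\lceil\ln(2/\delta)/\eta\rceil$. Let $Z$ have the truncated geometric law [4], with mass proportional to $e^{-\eta|i-M|}$ on $0\le i\le2M$. The steward sets

$$W=b+\min(q+Z,K)$$

and serves a uniform set of $W-q$ diners. The cap at $K$ is taken from [11]. The offset makes a served informant unremarkable.

The end masses of $Z$ are at most $\delta/2$, so $W$ is $(\eta,\delta/2)$-private. Put $y=\min(P_q(w),e^\eta P_{q+1}(w))$. The contribution of $w$ to (1) is at most $P_q(w)-y+yD_{\epsilon-\eta}(u)$. The reverse direction is analogous. The mechanism therefore meets the requirements if $b+\min(K,2M)\le H$ and

$$D_{\epsilon-\eta}(u),\ D_{\epsilon-\eta}(v)\le\delta/2\qquad\text{for } b<u\le b+\min(K,2M). \tag{8}$$

**Theorem 1 (Feasible region).** *There are absolute constants $\kappa_0,\kappa_1,C_0>0$ such that the following holds for $\epsilon\le1$ and $0<\delta\le(\epsilon/2)^{C_0}$. Put $j=\epsilon(1-t/H)\min(s+1,H)$ and consider the conditions*

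$$H\ge\kappa\min(K,\ell/\epsilon),\qquad \max\Big\{\frac jt,\ \frac{(1+j)\ln(1+\epsilon H/t)}{\ell}\Big\}\ge\kappa .$$

*With $\kappa=\kappa_0$ they are necessary for feasibility. With $\kappa=\kappa_1$ they are sufficient.*

*Proof.* Suppose that $(H,s)$ is feasible. The first condition follows by the path argument of [11]. If $H<K$, the event $W\le H$ is certain at $q=0$ and impossible at $q=H+1$. Thus $1\le(H+1)r^H\delta\le e^{2\epsilon H}\delta/\epsilon$, and $H\ge\ell/(4\epsilon)$.

For the second condition, we may assume $j\le t/16$. Take $u$ from Lemma 2 and replace it by $\min(u,v)$. Since $m/N\le2(1-t/H)$, we have $\theta V\le\epsilon mu/N\le2j\le t/8$. Lemma 3(c) gives $15\delta\ge(\epsilon/2)^Ce^{-C\Phi(u)}$. For large $C_0$ it follows that

$$c\ell\le\Phi(u)\le4(1+j)\ln(1+\epsilon H/t).$$

For sufficiency, use $\eta=\epsilon/2$ and $b=\min(s,\lfloor H/4\rfloor)$. For large $\kappa_1$, the first condition gives $\min(K,2M)\le H/4$. Every $u$ in (8) then satisfies $\min(s+1,H)/4\le u\le H/2$. Hence $\epsilon v\ge\epsilon u\ge j/4$ and $\theta V\ge j/8$. If $j\ge\kappa_1t$, Lemma 3(a) gives (8). Otherwise $\Phi(u)\ge\kappa_1\ell/8$, and Lemma 3(b) gives (8). ∎

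### 3.4 Staffing with unlimited stock

We may take $\kappa_0\le1$ and enlarge $C_0$ so that $\kappa_0\ell\ge4$.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $s=\infty$ then*

$$H^\star-t=\Theta\Big(\min\Big\{K,\frac\ell\epsilon\Big\}+\min\Big\{\frac t\epsilon,\ \frac{\sqrt{t\ell}}{\epsilon},\ \frac{\ell}{\epsilon^2}\Big\}\Big).$$

*Proof.* Call the two minima $Y_0$ and $Y_1$. Put $n=H-t$, so that $j=\epsilon n$ and $\epsilon H/t=\epsilon+j/t$. A feasible roster has either $j\ge\kappa_0t$ or

$$\kappa_0\ell\le2+\epsilon^2n+\epsilon^2n^2/t .$$

Both cases give $n\ge cY_1$. Also $n+t\ge\kappa_0Y_0$. If $t\ge\kappa_0Y_0/2$, then $Y_1\ge cY_0$ because $\ell\ge\epsilon Y_0$. Hence $n\ge cY_0$ in every case.

Conversely, let $n$ be a sufficiently large constant multiple of $Y_0+Y_1$. The first condition of Theorem 1 holds. If $j<\kappa_1t$, then $Y_1$ is one of its last two entries, and

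$$(1+j)\ln(1+\epsilon H/t)\ge\frac{\epsilon^2n+\epsilon^2n^2/t}{\kappa_1+2}\ge\kappa_1\ell .\qquad∎$$

Thus an office with $K\ge\ell/\epsilon$ tolerates $\ell$ informants at a constant-factor cost. The roster then grows as $\sqrt t$. Independent coins attain the optimal order of $H-t$ only when $t$ is at least of order $\ell/\epsilon^2$.

## 4 Leading Constants

This section concerns sequences of instances with

$$\epsilon\to0,\qquad \ell/\ln(1/\epsilon)\to\infty. \tag{9}$$

### 4.1 Many informants

**Theorem 2 (Exchange of stock for staff).** *Assume (9), $t/\ell\to\infty$ and $\epsilon s/\ell\to\infty$, with $K\ge1$ arbitrary. Put*

$$\Psi(H)=\frac{\epsilon^2(H-t)\,b\,(H-b)}{2tH},\qquad b=\min(s,\lfloor H/2\rfloor).$$

*Then $\Psi(H^\star)\sim\ell$. In particular,*

$$H^\star(H^\star-t)\sim\frac{8t\ell}{\epsilon^2}\ \text{ if } s=\infty,\qquad s\,(H^\star-t)\sim\frac{2t\ell}{\epsilon^2}\ \text{ if } s=o(H^\star).$$

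*Proof.* The function $\Psi$ is increasing and unbounded. Fix $\rho>0$, and let $H$ be the least roster with $\Psi(H)\ge\rho\ell$. Then $H(H-t)\ge8\rho t\ell/\epsilon^2$. This forces $H-t\to\infty$ and $\epsilon H/\ell\to\infty$, so $\epsilon b/\ell\to\infty$. Hence $\Psi(H-1)\sim\Psi(H)\sim\rho\ell$. Also

$$\epsilon H/t\le\epsilon+4\Psi(H)/(\epsilon b)\to0,$$

so $\theta\to0$. It suffices to show that $H$ is eventually feasible when $\rho>1$ and eventually infeasible when $\rho<1$. We use the identity $\theta^2V=\epsilon^2muv/(tN)$.

Let $\rho>1$, and choose $0<\gamma<1/2$ with $(1-\gamma)^2\rho>1$. Run the mechanism of Section 3.3 with offset $b$ and $\eta=\gamma\epsilon$. Here $M=o(b)$, so $\theta^2V\sim2\rho\ell$ uniformly over the range in (8). By Lemma 3(d), both divergences there equal $\exp(-((1-\gamma)^2\rho+o(1))\ell)$. This is eventually below $\delta/2$.

Let $\rho<1$, and suppose that $H$ is feasible along a subsequence. The value $u$ from Lemma 2 has $uv\le(b+1)(H-b)$. Thus $\theta^2V\le(2\rho+o(1))\ell$. Lemma 3(c) applies to $\min(u,v)$ because $\epsilon N=o(t)$. It gives $c\ell\le\Phi(u)\le\theta+\theta^2V$. Lemma 3(d) therefore applies to both $u$ and $v$, and

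$$\min\{D_\epsilon(u),D_\epsilon(v)\}\ge e^{-(\rho+o(1))\ell}>2\delta .$$

This contradicts Lemma 2. ∎

### 4.2 The crossover

When $t$ is comparable to $\ell$, the total and the informants leak at comparable rates. The mechanism below divides its budget between them differently at each noise level.

Let $\mathrm{KL}(\alpha\|x)$ denote binary relative entropy. For $0<x\le1/2$ and $f\ge0$, put

$$R(x,f)=\max\Big\{\frac{|\alpha-x|}{x(1-x)}:\ 0\le\alpha\le1,\ \mathrm{KL}(\alpha\|x)\le f\Big\}.$$

The maximum is attained with $\alpha\ge x$, because $\mathrm{KL}(x-y\|x)\ge\mathrm{KL}(x+y\|x)$ for $0\le y\le x$. The function $R$ is continuous, nondecreasing in $f$, zero at $f=0$, and at most $1/x$. Extend it by zero to $f<0$. For $\omega>0$ consider

$$F'(x)=\omega-R(x,F(x))\quad(0<x\le1/2),\qquad F(0+)=0. \tag{10}$$

**Lemma 4.** *Equation (10) has a unique solution $F_\omega$, and $F_\omega'\ge0$. The map $\Gamma(\omega)=F_\omega(1/2)$ is a continuous increasing bijection of $(0,\infty)$.*

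*Proof.* A solution started at $(\xi,0)$, with $\xi>0$, exists by Peano's theorem and stays between $0$ and $\omega x$. Since $R$ is nondecreasing in $f$, the distance between two solutions cannot increase. These solutions therefore converge as $\xi\to0$, and the limit is the unique solution of (10).

The inequality $R(x,f)>\omega$ holds exactly when $\omega x<1$ and $f>\beta(x)$, where $\beta(x)=\mathrm{KL}(x+\omega x(1-x)\|x)$. Write $\beta(x)=x\varphi(\omega(1-x))+(1-x)\varphi(-\omega x)$ and use $\varphi(y)=y^2\int_0^1\frac{1-z}{1+zy}\,dz$. This gives

$$\beta(x)=\omega^2x(1-x)\int_0^1\frac{(1-z)\,dz}{(1+z\omega(1-x))(1-z\omega x)},$$

which increases on $0<x<\min(1/2,1/\omega)$. If $F'<0$ at some point, then $F>\beta$ there. Moving left, $F$ increases and $\beta$ decreases, so the inequality persists. This contradicts $F(0+)=0$.

For $\omega'<\omega$, put $G=F_\omega-F_{\omega'}$. Wherever $G\le0$ we have $G'\ge\omega-\omega'$, and wherever $G\ge0$ we have $G'\le\omega-\omega'$. Hence $0<G(1/2)\le(\omega-\omega')/2$. Finally, $[\omega-1/x]_+\le F'\le\omega$ gives

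$$\omega/2-1-\ln(\omega/2)\le\Gamma(\omega)\le\omega/2, \tag{11}$$

where the lower bound is for $\omega\ge2$. Thus $\Gamma$ is onto. ∎

**Theorem 3 (Crossover).** *Assume (9), $s=\infty$, $\epsilon K/\ell\to\infty$ and $t/\ell\to\tau\in(0,\infty)$. Then*

$$H^\star\sim\Gamma^{-1}(1/\tau)\,t/\epsilon .$$

*Proof.* Take rosters with $\epsilon H/t\to\omega\in(0,\infty)$. We show eventual feasibility when $\tau\Gamma(\omega)>1$ and eventual infeasibility when $\tau\Gamma(\omega)<1$.

Here $t=o(H)$ and $\ln H=o(t)$. Write $x=u/H$ and $\alpha=a/t$, and fix $\xi>0$. Uniformly for $\xi\le x\le1-\xi$ and $0\le a\le t$, we have $h_u(a)=\binom tax^a(1-x)^{t-a}e^{O(t^2/H)}$. Together with (3), this gives

$$\ln h_u(a)=-t\big(\mathrm{KL}(\alpha\|x)+o(1)\big),\qquad \ln\frac{h_u(a)}{h_{u-1}(a)}=\frac tH\Big(\frac{\alpha-x}{x(1-x)}+o(1)\Big). \tag{12}$$

*Lower bound.* Suppose that $H$ is feasible along a subsequence, and let $F=F_\omega$. At $q=\lfloor K/2\rfloor$, some total $w$ has probability at least $1/N$. If $w-q\le H/2$, put $u^*=w-q$ and $p_u=P_{w-u}(w)$. Otherwise put $u^*=H-w+q$ and $p_u=P_{w-H+u}(w)$, and exchange served with unserved diners. Since $H=o(K)$, these inputs exist for $-1\le u\le u^*$. In both cases $u^*\le H/2$, $p_{-1}=0$ and $p_{u^*}\ge1/N$. Privacy gives

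$$p_u\le rp_{u-1}+\delta,\qquad p_uh_u(a)\le rp_{u-1}h_{u-1}(a)+\delta. \tag{13}$$

We prove by induction that

$$p_u\le B_u:=\delta\exp\big(t[F(x)+(\omega+1)\xi+\xi x]\big).$$

For $u\le\xi H$, the first inequality in (13) gives $p_u\le(u+1)r^u\delta\le B_u$. For larger $u$, take the maximizer $\alpha\ge x$ in $R(x,F(x))$ and set $a=\lfloor t\alpha\rfloor$. By (12) and (10),

$$B_uh_u(a)\ge\delta e^{t(\xi-o(1))},\qquad \ln\frac{B_uh_u(a)}{rB_{u-1}h_{u-1}(a)}=\frac tH\big(\xi+o(1)\big).$$

Since $\ln H=o(t)$, it follows that $B_uh_u(a)-rB_{u-1}h_{u-1}(a)\ge\delta$. The second inequality in (13) completes the induction.

At $u^*$ we obtain $\ell\le t(\Gamma(\omega)+(\omega+2)\xi)+\ln N$. As $\xi$ is arbitrary, $\tau\Gamma(\omega)\ge1$.

*Upper bound.* Suppose that $\tau\Gamma(\omega)>1$. Choose $\omega'<\omega$ and then $\xi>0$ so that $F=F_{\omega'}$ satisfies $\tau(F(1/2)-F(\xi))>1$. Write $\tilde x=\min(x,1-x)$. Independently of the input, serve a uniform set of $u$ diners with probability

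$$p_u\propto e^{tF(\tilde x)},\qquad \xi\le x\le1-\xi .$$

Then $p_u\le\exp(t(F(\tilde x)-F(1/2)+o(1)))$. The two end masses are therefore $o(\delta)$.

Now let $u$ and $u-1$ both lie in the support. If $\mathrm{KL}(\alpha\|x)>F(\tilde x)$, then $p_uh_u(a)$ and $p_{u-1}h_{u-1}(a)$ are at most $\exp(-t(F(1/2)-o(1)))$. There are $e^{o(t)}$ such pairs $(u,a)$, so their total mass is $o(\delta)$. Every other pair satisfies

$$\Big|\ln\frac{p_uh_u(a)}{p_{u-1}h_{u-1}(a)}\Big|\le\frac tH\big(F'(\tilde x)+R(\tilde x,F(\tilde x))+o(1)\big)=\frac tH(\omega'+o(1))<\epsilon ,$$

where we used $F'\ge0$. Both conditions of Lemma 1 follow. ∎

By (11), the coefficient $\tau\Gamma^{-1}(1/\tau)$ of $\ell/\epsilon$ tends to 2 as $\tau\to0$. This recovers the roster used by truncated geometric noise without informants.

## 5 A Fixed Surplus

Put

$$k=\lfloor(s+1)(1-1/r)\rfloor+1,\qquad b_0=\lceil t/(1-1/r)\rceil-1 .$$

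On a large roster with $s+1$ servings, $k$ is the least number of served informants for which the ratio (2) exceeds $r$.

**Theorem 4 (Roster exponent).** *Fix $K$, $t$, $\epsilon$ and a finite surplus $s$.*

*(a) If $s=0$ and $0<\delta\le t/K$, then $H^\star=\lceil t/\delta\rceil$.*

*(b) If $k\le t$, then $H^\star=\Theta(\delta^{-1/k})$ as $\delta\to0$, with constants depending on the fixed parameters. No roster attains $\delta=0$.*

*(c) If $k>t$, then $K+2b_0$ diners attain $\delta=0$.*

*Proof.* For (a), the view at $q=K$ is always $(K,\emptyset)$. At $q=K-1$, a symmetric mechanism either publishes $K-1$ or serves one uniform diner. It produces a different view with probability at least $t/H$, so $\delta\ge t/H$. Conversely, the constant total $W=K$ suffices when $H\ge t/\delta\ge K$, by Lemma 3(a).

For (c), the condition $k>t$ is equivalent to $s\ge b_0$. Use the constant total $K+b_0$. Every adjacent pair has $u,v\ge b_0+1$, and Lemma 3(a) gives $\delta=0$.

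For the upper bound in (b), use the constant total $K+s$. Then $s+1\le u\le K+s$. By (2), the forward ratio is at most $r$ whenever $a<k$. The event $a\ge k$ has probability at most $\binom uk(t/H)^k=O(H^{-k})$. For large $H$, the reverse divergence vanishes by Lemma 3(a).

For the lower bound, fix $\eta>0$ with $(s+1)(1-e^{-\epsilon-2\eta})<k$. Totals with $P_K(w)\le e^\eta P_{K-1}(w)$ have mass at least $1-e^{-\eta}$ under $P_{K-1}$. By (1), some $0\le u\le s+1$ satisfies

$$D_{\epsilon+\eta}(u)\le\delta/(1-e^{-\eta}),$$

where the left side is 1 for $u=0$. For $u\ge1$, take $a=\min(u,k)$. Then $u/(u-a)\ge e^{\epsilon+2\eta}$, so the ratio (2) is at least $e^{\epsilon+3\eta/2}$ for large $H$. Also $h_u(a)=\Theta(H^{-a})$. Hence $\delta=\Omega(H^{-k})$ for all large feasible $H$. Monotonicity in $H$ excludes smaller rosters once $\delta$ is small. ∎

## 6 Finite Evaluation

Table 1 returns to the twelve-employee office of [11].

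**Table 1: Minimum roster for $K=12$, $r=2$ and $\delta=10^{-6}$.**

| Informants | Surplus | Roster | Basis |
|---|---|---|---|
| 0 | any | 12 | [11] |
| 1 | 0 | 1,000,000 | Theorem 4(a) |
| 1 | at least 1 | 14 | Theorem 4(c) and below |
| 2 | 0 | 2,000,000 | Theorem 4(a) |
| 2 | 1 | at most 1,415 | below |
| 2 | at least 3 | at most 18 | Theorem 4(c) |

With one informant, thirteen diners fail at every surplus. At $q=0$, it is impossible to see $W\ge14$, or to see $W=13$ with the informant unserved. Hence $P_1(W\ge13)\le13\delta$. Ten privacy steps give $P_{11}(W\ge13)\le14335\,\delta$. Comparison with $q=12$ gives $P_{11}(11)\le\delta$ and $P_{11}(12)\le13\delta$. These probabilities sum to less than one.

For two informants and surplus one, take the constant total 13. Only $a=2$ contributes to (1). Its contribution is $(u-1)[4-u]_+/(H(H-1))$, which is below $10^{-6}$ at $H=1415$.

## 7 Related Work and Scope

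The model, the path argument and the capped total are due to Valech [11], who solves the case without informants and analyzes audits of whole batches. Case, Honaker and Movahedi [4] and Xiao et al. [14] study one-sided noise whose realization stays secret. Feldman, McMillan and Talwar [7] mask batch sizes with a hidden number of dummies. Augmented shuffle protocols resist colluding users by having the shuffler generate the dummies [9].

The usual defense against exposed noise shares is independence. Examples include binomial noise [6], robust shuffle protocols [2], and Vuvuzela's separate noise at each server [12]. In our setting, independent coins use $t+O(\ell/\epsilon^2)$ diners, and $t+1$ separate geometric draws use $O(t\ell/\epsilon)$. At $t=\ell=1/\epsilon$, both have order $\epsilon^{-3}$, while Corollary 1 gives $\Theta(\epsilon^{-2})$. Negative binomial shares [8] allow several dummies per contributor, which the one-serving rule excludes. We know of no earlier bounds for optimally correlated one-bit shares under partial disclosure.

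Symmetrization is standard; see [1]. The reference law in (3) resembles the treatment of the target as one more member of a crowd in shuffle analyses [10]. Dagan and Kur [5] use differential inequalities to design bounded noise for a different problem.

Our results concern one batch, a trusted steward, and informants who follow the service. For small surplus, Theorem 1 determines the roster's exponent in $1/\delta$ only up to a constant factor. Theorem 4 determines it exactly when the other parameters are fixed. We do not find the crossover constant when stock is limited or $K=O(\ell/\epsilon)$. We also do not claim that one mechanism minimizes every tail of the serving count, as happens without informants.

## 8 Conclusion

A standby serving is evidence to the diner who receives it. The office can weaken that evidence by making servings routine, which takes stock, or by making them unlikely to reach an informant, which takes staff. In the twelve-employee office with one informant, a single spare doughnut replaces 999,986 standby diners.
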